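# The exceptional set for hierarchical priors in binary regression with an arbitrary covariate law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each subject has a sequence $\xi$ of binary covariates with law $\mu$, and a binary response with success probability $f(\xi)$. The prior on $f$ is $\sum_k w_k\pi_k$, with infinitely many positive weights. Under $\pi_k$, the patterns of the first $k$ covariates get independent success probabilities. These have densities bounded away from $0$ and $\infty$, and for large $k$ their means are given by a fixed function $g$. Diaconis and Freedman showed that for uniform $\mu$ the posterior is consistent at every $f\ne g$, whatever the weights. For random sampling from an arbitrary $\mu$, we find exactly the $f$ at which consistency holds for all weights. No function but $g$ can be an exception if $\mu$ has a trivial tail, or is stationary and ergodic. For exchangeable covariates the exceptions can be dense. Consistency for all $\mu$ and $f$ holds if and only if $w_k\le\exp(-a2^k)$ eventually, for some $a>0$. Under random sampling, the posterior mean is always consistent.

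## 1. Introduction

Suppose a medical registry records, for each patient, an outcome $\eta\in\{0,1\}$ and the answers $\xi=(\xi_1,\xi_2,\dots)$ to a list of yes-or-no questions. Assume

$$P\{\eta=1\mid\xi\}=f(\xi),\tag{1.1}$$

with $f$ unknown. A statistician believes that only the first $k$ answers matter, and puts a prior on $k$. Diaconis and Freedman (1993, 1995) studied this procedure when all patterns of answers are equally frequent. They found that the prior on $k$ has no bearing on consistency, so long as its support is infinite, except when $f$ is the prior mean.

In a registry, patterns are seldom equally frequent. Thirty questions may single out almost every patient in one group, while leaving large blocks of identical patients in another. The second group can drive the posterior toward large $k$, and the first group is then overfitted. This paper determines when that can happen.

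Let $X=\{0,1\}^\infty$, and let $\mu$ be any Borel probability on $X$. A *cell of level $k$* is a subset of $X$ obtained by fixing the first $k$ coordinates; $\mathcal C_k$ is the set of these $2^k$ cells. Let $\Theta$ be the set of measurable functions from $X$ to $[0,1]$, and $\Theta_k$ the set of those constant on each cell of level $k$. Call $f$ a *step function* if it agrees $\mu$-a.e. with a member of some $\Theta_k$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$.

**(1.2) Definition.** Fix $0<b\le B<\infty$. Under the prior $\pi_k$ on $\Theta_k$, the values $\theta_s$ on the cells $s\in\mathcal C_k$ are independent, and $\theta_s$ has a density $\gamma_s$ on $[0,1]$ with $b\le\gamma_s\le B$. There are $k_0$ and $g\in\Theta_{k_0}$ such that, for $k\ge k_0$, the mean of $\gamma_s$ is the value of $g$ on $s$. *Weights* are numbers $w_k\ge0$ with sum 1, infinitely many of them positive. The prior is $\pi=\sum_k w_k\pi_k$.

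These assumptions hold throughout. They cover the $\Gamma$-uniform priors of Diaconis and Freedman (1993). In the leading case, $\gamma_s\equiv1$ and $g\equiv1/2$.

**(1.3) Definition.** A *$\mu$-design* supplies, for each $N$ in an infinite set of sample sizes, independent pairs $(\xi^i,\eta^i)$, $i\le N$, satisfying (1.1), such that the average of the laws of the $\xi^i$ is $\mu$. In *random sampling*, all $N\ge1$ are used and each $\xi^i$ has law $\mu$. The joint law of the samples for different $N$ is arbitrary.

The balanced design of Diaconis and Freedman is a $\mu$-design with $\mu$ uniform and $N=2^n$. Let $\tilde\pi_N$ be the posterior at sample size $N$. We call $\pi$ *consistent at $f$* if

$$\int\|h-f\|^2\,\tilde\pi_N(dh)\to0\quad\text{almost surely}.\tag{1.4}$$

Equivalently, the posterior mass of every $L_2(\mu)$-neighborhood of $f$ tends to 1 almost surely.

Let $m_k(x)$ be the $\mu$-probability of the level-$k$ cell containing $x$. A cell $s$ is *light* if $N\mu(s)\le1$. The union of the light cells of level $k$ is $A_{k,N}=\{Nm_k\le1\}$. The *cost* of level $k$ at sample size $N$ is

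$$\Lambda_{k,N}=\sum_{s\in\mathcal C_k}\log\bigl(1+N^2\mu(s)^2\bigr)+N\int_{A_{k,N}}(f-g)^2\,d\mu.\tag{1.5}$$

The first term is a charge for fitting a parameter in each cell. The second is a charge for predicting by the prior mean where subjects are sparse.

**(1.6) Definition.** An *escape* is a sequence of pairs of integers $(k_j,N_j)$ with $N_j\to\infty$ and $\liminf_j\mu(A_{k_j,N_j})>0$. It is *cheap* if $\Lambda_{k_j,N_j}=o(N_j)$, and *very cheap* if $\Lambda_{k_j,N_j}=O(\log N_j)$. A step function $f$ is *exceptional* if it has a very cheap escape. Any other $f\in\Theta$ is *exceptional* if it has a cheap escape.

The definition involves only $\mu$, $f$ and $g$. Here is the main result.

**(1.7) Theorem.** *Assume random sampling from an arbitrary $\mu$, and let $f\in\Theta$. Then $\pi$ is consistent at $f$ for every choice of weights if and only if $f$ is not exceptional. If $f$ is exceptional, there are weights for which the convergence in (1.4) fails even in probability.*

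The next theorem covers all designs, and gives conditions that are easy to check. A tail event is a member of $\bigcap_r\sigma(x_{r+1},x_{r+2},\dots)$.

**(1.8) Theorem.** *Each of the following conditions makes $\pi$ consistent at $f$, for all weights and all $\mu$-designs.*

(a) *There is no cheap escape.*

(b) *There is no tail event of positive $\mu$-probability on which $f=g$ a.e.*

(c) *$\mu$ is stationary, and there is no shift-invariant event of positive $\mu$-probability on which $f=g$ a.e.*

**(1.9) Corollary.** *Take any weights and any $\mu$-design.*

(a) *If $\mu\{f=g\}=0$, then $\pi$ is consistent at $f$.*

(b) *If $\mu$ has a trivial tail, or is stationary and ergodic, then $\pi$ is consistent at every $f$ that is not a.e. equal to $g$.*

By Kolmogorov's zero–one law, part (b) applies to all product measures and all laws absolutely continuous with respect to one. The uniform law with the balanced design gives Theorems 1.5 and 1.8 of Diaconis and Freedman (1993).

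For other laws the exceptional set can be much larger, and it need not contain $g$. If $\mu$ is stationary, the entropy rate $H(x)=-\lim_k k^{-1}\log m_k(x)$ exists a.e., by the Shannon–McMillan–Breiman theorem [Gray (1990), Chapter 3]. Let $H^*$ be its essential supremum.

**(1.10) Corollary.**

(a) *Suppose $\mu$ is stationary, $\mu\{H=H^*\}=0$, and $f$ is not a step function. Then $f$ is exceptional if and only if $f=g$ a.e. on $\{H>t\}$ for some $t<H^*$.*

(b) *For any $\mu$, the function $g$ is exceptional if and only if $\mu$ has at most finitely many atoms, with total mass less than 1.*

(c) *Let the covariates be tosses of a coin whose bias is uniform on $[0,1]$, and let $p(x)$ be the limiting frequency of 1's. Then $f$ is exceptional if and only if $f=g$ a.e. on $\{|p-1/2|<\delta\}$ for some $\delta>0$. These $f$ are dense in $\Theta$.*

One may also ask which weights remove all exceptions. With balanced designs and $\gamma_s\equiv1$, Diaconis and Freedman (1993) showed that $w_k\propto r^k$ will do if $r<2^{-1/2}$. Far faster decay is needed in general. Let $\mu^*$ be the following law: $x_1$ is a fair coin; given $x_1$, the other coordinates are independent, each being 1 with probability $1/2$ if $x_1=0$ and $1/4$ if $x_1=1$.

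**(1.11) Theorem.** *For given weights, the following are equivalent.*

(a) *For some $a>0$, $w_k\le\exp(-a2^k)$ for all large $k$.*

(b) *$\pi$ is consistent at every $f$, for every $\mu$ and every $\mu$-design.*

(c) *With random sampling from $\mu^*$, $\pi$ is consistent at every continuous $f$.*

None of these failures affects the Bayes estimate under quadratic loss, $\hat f_N=\int h\,\tilde\pi_N(dh)$.

**(1.12) Theorem.** *With random sampling, $\|\hat f_N-f\|\to0$ almost surely, for every $\mu$, every $f\in\Theta$ and all weights.*

Section 2 sets up the posterior, and Section 3 bounds the predictive probabilities. Theorem 1.7 is proved in Section 4, Theorem 1.8 and the corollaries in Section 5, and the last two theorems in Section 6.

The closest earlier results are those of Diaconis and Freedman (1993) for balanced designs and (1995) for uniform random covariates; their 1998 paper treats normal responses. For uniform covariates they also give a threshold on the weights for consistency at $g$. Theorem 1.7 answers a different question: it finds the exceptional $f$ for every $\mu$, but does not list the bad weights for each one. Coram (2002) and Coram and Lalley (2006) studied step functions on $[0,1]$ with random jump points. The latter paper proves consistency in probability at every $f\not\equiv1/2$, for arbitrary weights and uniform covariates. It remarks that covariate laws of full support would serve as well for that prior. For the present prior, Corollary 1.10(c) shows that full support is not enough.

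General covariate laws can be handled by the methods of Schwartz (1965), Barron, Schervish and Wasserman (1999) and Walker (2004), at the price of a tail condition on the weights. The implication (a) ⇒ (b) in Theorem 1.11 is of this standard kind; the contribution is the converse. Contraction rates for Bayesian histograms likewise use priors that penalize complexity; see van der Pas and Ročková (2017). Barron (1987) showed that Kullback–Leibler support gives consistency of predictive distributions in a Cesàro sense. Theorem 1.12 needs no averaging over $N$.

Several tools are borrowed. Diaconis and Freedman (1993, Lemma 3.8 and the remark after it) saw that a cell with two or more subjects is penalized, while a cell with one subject reflects only the prior mean. Poissonization appears in their 1995 paper. Summing square roots of integrated likelihoods follows Walker (2004). Lemma 3.3 is the product inequality for affinities found in Le Cam (1986).

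## 2. Formulas for the posterior

Let $\Pi$ be the joint prior law of the level $k$ and the function $h\in\Theta_k$, and $\tilde\Pi_N$ the joint posterior. Put $p_h(1\mid x)=h(x)$ and $p_h(0\mid x)=1-h(x)$. For a set $G$ of pairs $(k,h)$, define

$$L(h)=\prod_{i\le N}\frac{p_h(\eta^i\mid\xi^i)}{p_f(\eta^i\mid\xi^i)},\qquad R_{k,N}=\int L\,d\pi_k,\qquad R(G)=\int_G L\,d\Pi.$$

A set of levels is identified with the set of pairs having those levels. By Bayes' rule,

$$\tilde\Pi_N(G)=R(G)\Big/\sum_k w_kR_{k,N}.\tag{2.1}$$

Probabilities and expectations are computed under the true $f$. Write $\boldsymbol\xi=(\xi^1,\dots,\xi^N)$. Since $E\{L(h)\mid\boldsymbol\xi\}\le1$, Fubini's theorem gives

$$E\,R(G)\le\int P\{(k,h)\in G\}\,d\Pi\tag{2.2}$$

for any $G$ that depends on the data only through $\boldsymbol\xi$.

Let $n_s$ be the number of subjects in cell $s$. If $n_s=n$ and there are $y$ successes, the predictive probability of the responses in $s$ satisfies

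$$\int_0^1\theta^y(1-\theta)^{n-y}\gamma_s(\theta)\,d\theta\ \ge\ \frac{b}{(n+1)\binom ny}\ \ge\ \frac b{n+1}\,p^y(1-p)^{n-y}\tag{2.3}$$

for every $p\in[0,1]$. Multiplying over cells,

$$R_{k,N}\ge\bigl(b/(N+1)\bigr)^{2^k}L(h)\quad\text{for all }h\in\Theta_k.\tag{2.4}$$

With the convention $0/0=0$, let

$$\chi(h)=\int\frac{(f-h)^2}{h(1-h)}\,d\mu,\qquad\chi_k=\inf_{h\in\Theta_k}\chi(h).$$

**(2.5) Lemma.** *$\chi_k\to0$. If $f$ is a step function, $\chi_k=0$ for large $k$.*

*Proof.* For $0<\tau<1/2$, let $f^\tau$ be $f$ truncated to $[\tau,1-\tau]$. Let $h_k$ be its conditional expectation given the first $k$ coordinates. By martingale convergence and bounded convergence, $\chi(h_k)\to\chi(f^\tau)\le2\tau$. The second claim is clear. □

**(2.6) Lemma.** *For any $\mu$-design, $\tilde\Pi_N(G_N)\to0$ almost surely under either condition:*

(a) *$E\sqrt{R(G_N)}\le e^{-aN}$ for some $a>0$ and all large $N$.*

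(b) *$f$ is a step function, and $E\sqrt{R(G_N)}=O(N^{-a})$ for every $a$.*

*Proof.* Claim (a). By Markov's inequality and Borel–Cantelli, $R(G_N)\le e^{-aN}$ eventually, almost surely. Choose $l$ with $w_l>0$ and $h\in\Theta_l$ with $\chi(h)\le a/4$. Given $\xi^i$, the $i$th factor of $1/L(h)$ has mean $1+(f-h)^2/[h(1-h)]$, evaluated at $\xi^i$. So $E\{1/L(h)\}\le e^{N\chi(h)}$, and $L(h)\ge e^{-aN/2}$ eventually, almost surely. Now use (2.1) and (2.4).

Claim (b). Choose $l$ with $w_l>0$ and $h\in\Theta_l$ with $h=f$ a.e. By (2.4), the denominator in (2.1) exceeds $N^{-K}$ for some $K$ and all large $N$. The probabilities $P\{R(G_N)>N^{-K-1}\}$ are summable. □

## 3. Preliminary estimates

In this section the $w_k$ may be any probability vector, even one concentrated on a single level. The positive constants $c,c_1,c_2,C$ depend only on $b$ and $B$. Since $\gamma_s\ge b$, its mean lies in $[b/2,1-b/2]$ and its variance is at least $b/12$.

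For laws $P,Q$ on a finite set, the affinity is $\alpha(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. For every event $F$, the Cauchy–Schwarz inequality gives

$$\alpha^2\le1-|P(F)-Q(F)|^2,\qquad\alpha\le\sqrt{Q(F)}+\sqrt{P(F^c)}.\tag{3.1}$$

In particular, Bernoulli laws with means $p$ and $q$ have affinity at most $\exp[-(p-q)^2/2]$.

Condition on $\boldsymbol\xi$. Let $P_h$ be the law of the response vector under $h$, and $Q_G$ the mixture of the $P_h$ over $\Pi(\cdot\mid G)$. Then $R(G)=\Pi(G)Q_G/P_f$, evaluated at the observed responses. Hence

$$E\{\sqrt{R(G)}\mid\boldsymbol\xi\}\le\alpha(P_f,Q_G).\tag{3.2}$$

We will also use the subadditivity of $G\mapsto\sqrt{R(G)}$.

**(3.3) Lemma.** *For $i\le r$, let $P_i$ be a law on a finite set. Let $\mathcal Q_i$ be a class of laws on that set, closed under mixing, with $\alpha(P_i,Q_i)\le a_i$ for all $Q_i\in\mathcal Q_i$. If $Q$ is a mixture of products $Q_1\times\dots\times Q_r$ with $Q_i\in\mathcal Q_i$, then $\alpha(P_1\times\dots\times P_r,Q)\le a_1\cdots a_r$.*

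*Proof.* Under $Q$, the conditional law of the last coordinate given the others belongs to $\mathcal Q_r$. Summing over that coordinate bounds the affinity by $a_r$ times the affinity of the marginals on the first $r-1$ coordinates. Use induction. □

**(3.4) Lemma.** *There is a $c_1\in(0,1/2]$ with the following property. Let $n\ge2$, and let $P$ be any product law on $\{0,1\}^n$. Let $Q$ be the law of $n$ tosses of a coin whose bias has a density between $b$ and $B$. Then $\alpha(P,Q)\le n^{-c_1}$.*

*Proof.* The first two coordinates have covariance 0 under $P$ and at least $b/12$ under $Q$. These covariances differ by at most $3\sup_F|P(F)-Q(F)|$. So $\alpha^2\le1-(b/36)^2$.

Next let $F$ be the event that the number of successes is within $n^{2/3}$ of its $P$-mean. Chebyshev's inequality gives $P(F^c)\le n^{-1/3}/4$. Each possible number of successes has $Q$-probability at most $B/(n+1)$, so $Q(F)\le3Bn^{-1/3}$. Thus $\alpha\le(\sqrt{3B}+1/2)n^{-1/6}$. Use this bound for large $n$ and the first bound for the rest. □

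The next result says that the posterior is accurate on well-populated cells, at all levels simultaneously.

**(3.5) Proposition.** *For $0<\varepsilon<1$, let $J=\lceil8/\varepsilon\rceil$, $M=M(\varepsilon)=16\varepsilon^{-1}\log J$, and*

$$G_N(\varepsilon)=\Bigl\{(k,h):\int_{\{Nm_k>M\}}(h-f)^2\,d\mu\ge\varepsilon\Bigr\}.$$

*For any $\mu$-design, $E\sqrt{R(G_N(\varepsilon))}\le3Ne^{-\varepsilon N/16}$.*

*Proof.* Let $I_k=\{i:Nm_k(\xi^i)>M\}$ and $V(k,h)=\sum_{i\in I_k}(h-f)^2(\xi^i)$. For fixed $(k,h)\in G_N(\varepsilon)$, $V$ is a sum of independent $[0,1]$-valued variables, and $EV\ge\varepsilon N$. Chernoff's bound gives $P\{V<\varepsilon N/2\}\le e^{-\varepsilon N/8}$. By (2.2) and Jensen's inequality, the pairs with $V<\varepsilon N/2$ contribute at most $e^{-\varepsilon N/16}$.

For the other pairs, condition on $\boldsymbol\xi$. The cells of level $k$ partition the subjects into blocks. As $k$ increases, this partition becomes finer and $I_k$ shrinks. So the pair (partition, $I_k$) takes at most $2N$ values. Moreover, $I_k$ is a union of at most $N/M$ blocks, and $h$ is constant on each.

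Divide $[0,1]$ into $J$ equal intervals. Classify $(k,h)$ by its partition, its set $I_k$, and the interval containing $h$ on each block of $I_k$. There are at most $2NJ^{N/M}=2Ne^{\varepsilon N/16}$ classes.

In a given class, let $d_i$ be the distance from $f(\xi^i)$ to the interval assigned to $i\in I_k$. Then $d_i^2\ge(h-f)^2(\xi^i)-2/J$, so $\sum_i d_i^2\ge\varepsilon N/4$. Bernoulli laws with means in a closed interval are closed under mixing. Apply Lemma 3.3 with one factor per subject, taking $a_i=1$ for $i\notin I_k$. By (3.2), each class contributes at most $e^{-\varepsilon N/8}$. Add up the contributions. □

The sample version of the cost is

$$Z_k=\sum_{s\in\mathcal C_k}z_s,\qquad z_s=\begin{cases}0,&n_s=0,\\(f-g)^2(\xi^i),&i\text{ is the only subject in }s,\\\log n_s,&n_s\ge2.\end{cases}\tag{3.6}$$

**(3.7) Lemma.** *Let $\mathcal K$ be a nonrandom, nonempty set of levels $k\ge k_0$, and let $z\ge0$. For any $\mu$-design,*

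$$E\sqrt{R(\mathcal K)}\le Ne^{-c_1z}+\sup_{k\in\mathcal K}P\{Z_k<z\}^{1/2}.$$

*Proof.* By (2.2), the levels with $Z_k<z$ contribute at most the second term. Given $\boldsymbol\xi$, group the other levels by the partition they induce on the subjects. There are at most $N$ groups, and $Z_k$ is constant within each.

For a group $G$, the law $Q_G$ is a mixture of products over the blocks. On a singleton $\{i\}$, the factor is always Bernoulli with mean $g(\xi^i)$. On a larger block, it belongs to the class in Lemma 3.4, which is closed under mixing. Lemma 3.3 gives $\alpha(P_f,Q_G)\le e^{-c_1z}$, and (3.2) finishes the proof. □

Under random sampling, the cost controls the predictive probabilities from both sides.

**(3.8) Proposition.** *With random sampling and $\mathcal K$ as in Lemma 3.7,*

$$E\sqrt{R(\mathcal K)}\le3N\exp\Bigl(-c\inf_{k\in\mathcal K}\Lambda_{k,N}\Bigr).$$

*Proof.* First make the sample size Poisson with mean $N$, and write $E'$ for the corresponding expectation. The $z_s$ are then independent. Fix a cell with $t=N\mu(s)>0$, and let $d$ be the $\mu$-average of $(f-g)^2$ over $s$. Consider the events $n_s=1$ and $n_s=2$, and use $1-e^{-u}\ge u/2$ on $[0,1]$:

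$$1-E'e^{-z_s}\ge e^{-t}(td/2+t^2/4).$$

For $t\le1$, this gives $E'e^{-z_s}\le\exp\{-[td+\log(1+t^2)]/(4e)\}$. For $1<t\le4$, it bounds $E'e^{-z_s}$ away from 1. For $t>4$,

$$E'e^{-z_s}\le E'\frac2{n_s+1}\le\frac2t\le(1+t^2)^{-1/8}.$$

Multiplying over cells, $E'e^{-Z_k}\le\exp(-c_2\Lambda_{k,N})$.

The Poisson sample size equals $N$ with probability at least $1/(e\sqrt N)$. So, for a sample of size $N$,

$$P\{Z_k<z\}\le e\sqrt N\exp(z-c_2\Lambda_{k,N}).$$

Apply Lemma 3.7 with $z=\frac12c_2\inf_{\mathcal K}\Lambda_{k,N}$. □

**(3.9) Proposition.** *With random sampling and $k\ge k_0$,*

$$E(\log R_{k,N})^-\le C\Lambda_{k,N}+N\chi_k+1.$$

*Proof.* Write $R_{k,N}=\prod_s r_s$, where $r_s$ is the ratio of the predictive to the true probability of the responses in $s$. Empty cells have $r_s=1$. Recall that the Kullback–Leibler divergence of Bernoulli($p$) relative to Bernoulli($q$) is at most $(p-q)^2/[q(1-q)]$.

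If $s$ is light and contains only subject $i$, then $E\{-\log r_s\mid\boldsymbol\xi\}\le(4/b)(f-g)^2(\xi^i)$. The expected total of these terms is at most $(4/b)N\int_{A_{k,N}}(f-g)^2d\mu$.

Fix $h\in\Theta_k$ with $\chi(h)<\infty$. For any other occupied cell, (2.3) gives

$$E\{-\log r_s\mid\boldsymbol\xi\}\le\log\frac{n_s+1}b+\sum_{i:\,\xi^i\in s}\frac{(f-h)^2}{h(1-h)}(\xi^i).$$

The last terms have expected total at most $N\chi(h)$. The first term is at most a constant times $\log(n_s+1)$. Put $t=N\mu(s)$. If $t\le1$, only $n_s\ge2$ remains to be counted, and

$$E\{\log(n_s+1);\,n_s\ge2\}\le E\,n_s(n_s-1)\le t^2\le2\log(1+t^2).$$

If $t>1$, then $E\log(n_s+1)\le\log(1+t)\le\log(1+t^2)$.

Thus $E\{-\log R_{k,N}\}\le C\Lambda_{k,N}+N\chi_k$. Finally, $E(\log R_{k,N})^+\le ER_{k,N}\le1$. □

## 4. Proof of Theorem 1.7

We begin with an outline. At sample size $N$ the levels fall into two zones. In the low zone, nearly all of $\mu$ lies in well-populated cells, and Proposition 3.5 applies. In the high zone, a fixed fraction of $\mu$ lies in sparse cells.

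The high zone has to compete with a large fixed level. On the logarithmic scale, that level pays an arbitrarily small multiple of $N$, or a multiple of $\log N$ if $f$ is a step function. If no escape is that inexpensive, the high zone is negligible. If there is such an escape, we put the weights along it.

**The cost.** Let $\psi(t)=t^{-1}\log(1+t^2)$. This function is positive, continuous and bounded on $(0,\infty)$, and tends to 0 at both ends. By (1.5),

$$\frac{\Lambda_{k,N}}N=\int\psi(Nm_k)\,d\mu+\int_{A_{k,N}}(f-g)^2\,d\mu.\tag{4.1}$$

In particular, for $0<u<v<\infty$,

$$\mu\{u\le Nm_k\le v\}\le\frac{\Lambda_{k,N}}{N\min_{[u,v]}\psi}.\tag{4.2}$$

For an escape, abbreviate $A_j=A_{k_j,N_j}$. Since $\mu(A_j)\le2^{k_j}/N_j$, every escape has $k_j\to\infty$. The next lemma is immediate from (4.1).

**(4.3) Lemma.** *An escape is cheap if and only if $|\log(N_jm_{k_j})|\to\infty$ in $\mu$-probability and $\int_{A_j}(f-g)^2d\mu\to0$.*

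**The two zones.** For $0<\varepsilon<1$ and $M=M(\varepsilon)$, the high zone is

$$\mathcal K_N(\varepsilon)=\bigl\{k:\mu\{Nm_k\le M\}\ge\varepsilon\bigr\}.\tag{4.4}$$

Its members satisfy $2^k\ge\varepsilon N/M$, so they exceed $k_0$ once $N$ is large.

**(4.5) Lemma.** *Take any $\mu$-design. For each $\varepsilon$, $\tilde\Pi_N(G_N(\varepsilon))\to0$ almost surely. If also $\tilde\Pi_N(\mathcal K_N(\varepsilon))\to0$ almost surely for each $\varepsilon$, then $\pi$ is consistent at $f$.*

*Proof.* The first claim follows from Proposition 3.5 and Lemma 2.6(a). A pair outside both sets has $\|h-f\|^2<2\varepsilon$. □

**Sufficiency.** Suppose $f$ is not exceptional, and fix $\varepsilon$. Let $\Lambda_N^*$ be the infimum of $\Lambda_{k,N}$ over $\mathcal K_N(\varepsilon)$, with $\inf\emptyset=\infty$.

Suppose $N_j\to\infty$, $k_j\in\mathcal K_{N_j}(\varepsilon)$ and $\Lambda_{k_j,N_j}=o(N_j)$. By (4.2), $\mu\{1\le N_jm_{k_j}\le M\}\to0$. So $\liminf\mu(A_{k_j,N_j})\ge\varepsilon$, and the sequence is an escape.

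If $f$ is not a step function, it follows that $\liminf\Lambda_N^*/N>0$. If $f$ is a step function, it follows that $\Lambda_N^*/\log N\to\infty$. In either case, Proposition 3.8 and Lemma 2.6 give $\tilde\Pi_N(\mathcal K_N(\varepsilon))\to0$ almost surely. Lemma 4.5 proves consistency.

**Necessity.** Two lemmas are needed. Write $\tilde\pi_{k,N}$ for the posterior computed from $\pi_k$.

**(4.6) Lemma.** *Given a cheap escape, there is a $v>0$ such that, for all large $j$, all $k\ge k_j$ and all data,*

$$\int\|h-f\|^2\,\tilde\pi_{k,N_j}(dh)\ge v.$$

*Proof.* Choose $\delta>0$ with $\mu(A_j)\ge4\delta$ for large $j$. By Lemma 4.3, $\mu\{N_jm_{k_j}\le\delta\}\ge3\delta$ for large $j$. At most $N_j$ cells in this set are occupied, and their total mass is at most $\delta$. So the empty cells of level $k_j$ have mass at least $2\delta$. The same is then true at every higher level.

On an empty cell, $\theta_s$ keeps its prior law, whose variance is at least $b/12$. Take $v=b\delta/6$. □

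**(4.7) Lemma.** *Assume random sampling. Let $f$ be exceptional, with $(k_j,N_j)$ the escape required by Definition 1.6. There is an $l_0$ such that, for each $a>0$ and each finite set $F$ of levels $l\ge l_0$,*

$$P\Bigl\{aR_{k_j,N_j}\ge\sum_{l\in F}R_{l,N_j}\Bigr\}\ge\frac12\quad\text{for all large }j.$$

*Proof.* Suppose first that $f$ is not a step function. Take $l_0=0$ and fix $l$. Since $\Theta_l$ is compact in $L_2(\mu)$, there is an $\varepsilon\in(0,1)$ with $\|h-f\|^2\ge\varepsilon$ on $\Theta_l$. For large $N$, $Nm_l>M(\varepsilon)$ a.e. Proposition 3.5, with all the weight on level $l$, shows that

$$P\{R_{l,N}>e^{-\varepsilon N/16}\}\to0.$$

By Proposition 3.9 and Lemma 2.5, $(\log R_{k_j,N_j})^-/N_j\to0$ in probability. Hence $R_{l,N_j}/R_{k_j,N_j}\to0$ in probability, which suffices.

Now suppose $f$ is a step function. Proposition 3.9 and Lemma 2.5 give a $K>0$ with $E(\log R_{k_j,N_j})^-\le K\log N_j$ for large $j$. Therefore

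$$P\{R_{k_j,N_j}\ge N_j^{-4K}\}\ge3/4.$$

Let $J_l$ be the number of level-$l$ cells of positive mass. This sequence is nondecreasing, and it is unbounded because $J_{k_j}\ge N_j\mu(A_j)$. Choose $l_0\ge k_0$ with $cJ_{l_0}\ge2K+3$.

For fixed $l\ge l_0$ and large $N$, we have $\Lambda_{l,N}\ge J_l\log N$. Proposition 3.8, with all the weight on level $l$, gives $E\sqrt{R_{l,N}}\le3N^{-2K-2}$. So $P\{R_{l,N}>N^{-4K-1}\}\to0$, and the lemma follows. □

Let $f$ be exceptional. Pass inductively to a subsequence of its escape with $l_0\le k_1<k_2<\cdots$ and $N_1<N_2<\cdots$. Arrange that the $j$th term satisfies the inequality of Lemma 4.7 with $a=2^{-j}$ and $F=\{k_1,\dots,k_{j-1}\}$. Put $w_{k_j}=2^{-j}$, and give the other levels weight 0.

At sample size $N_j$, with probability at least $1/2$, the levels $k\ge k_j$ have posterior mass at least $1/2$. For large $j$, Lemma 4.6 then makes the integral in (1.4) at least $v/2$. So it does not tend to 0 in probability. This completes the proof of Theorem 1.7. □

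## 5. Proof of Theorem 1.8 and the corollaries

Proposition 3.8 is not available for general designs, so we work with $EZ_k$.

**(5.1) Lemma.** *Take any $\mu$-design, and suppose there is no cheap escape. For each $\varepsilon\in(0,1)$ there is an $a>0$ such that $EZ_k\ge2aN$ for all large $N$ and all $k\in\mathcal K_N(\varepsilon)$.*

*Proof.* If not, there are $N_j\to\infty$ and $k_j\in\mathcal K_{N_j}(\varepsilon)$ with $EZ_{k_j}=o(N_j)$. Let $q_j$ be the expected number of level-$k_j$ cells with $n_s\ge2$. By (3.6), $q_j=o(N_j)$.

The count $n_s$ is a sum of independent indicators, with mean $t=N_j\mu(s)$. So its variance is at most $t$, and $E\,n_s(n_s-1)\le t^2$. If $t\ge2$, Cantelli's inequality gives

$$P\{n_s\le1\}\le\frac t{t+(t-1)^2}\le\frac23.$$

Hence at most $3q_j$ cells have $t\ge2$, and

$$\mu\{2\le N_jm_{k_j}\le r\}\to0\quad\text{for each fixed }r.\tag{5.2}$$

Put $F_j=\{N_jm_{k_j}<2\}$. By (4.4) and (5.2), $\liminf\mu(F_j)\ge\varepsilon$. For a cell in $F_j$ and any integer $r\ge2$,

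$$E\{n_s;\,n_s\ge2\}\le rP\{n_s\ge2\}+\frac{E\,n_s(n_s-1)}r\le rP\{n_s\ge2\}+\frac{2t}r.$$

Separating the subjects who are alone in their cells from the others,

$$N_j\int_{F_j}(f-g)^2\,d\mu\le EZ_{k_j}+rq_j+2N_j/r.$$

Since $r$ is arbitrary, $\int_{F_j}(f-g)^2d\mu\to0$.

By (5.2), choose $r_j\to\infty$ so slowly that $r_j\le\sqrt{N_j}$ and $\mu\{2\le N_jm_{k_j}\le r_j^2\}\to0$. Set $N_j'=\lceil N_j/r_j\rceil$. On $F_j$, we have $N_j'm_{k_j}<4/r_j$. Off $F_j$, except on a set of vanishing mass, $N_j'm_{k_j}>r_j$. By Lemma 4.3, $(k_j,N_j')$ is a cheap escape. This is a contradiction. □

*Proof of Theorem 1.8.* Claim (a). Removing or inserting one subject changes $Z_k$ by at most 1, so changing one $\xi^i$ changes it by at most 2. The bounded differences inequality [McDiarmid (1989)] then says that $P\{Z_k\le EZ_k-u\}\le\exp[-u^2/(2N)]$ for $u>0$. With Lemma 5.1, this gives

$$P\{Z_k<aN\}\le e^{-a^2N/2}$$

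for large $N$, uniformly over $\mathcal K_N(\varepsilon)$. Apply Lemma 3.7 with $z=aN$, and then Lemmas 2.6(a) and 4.5.

Claim (b). We show that a cheap escape produces a tail event of the forbidden kind. Let $Y_j=-\log(N_jm_{k_j})$. Then $A_j=\{Y_j\ge0\}$, and $|Y_j|\to\infty$ in probability. Along a subsequence, $1_{A_j}$ converges weakly in $L_2(\mu)$ to some $\varphi\ge0$, with

$$\int\varphi\,d\mu>0,\qquad\int\varphi\,(f-g)^2\,d\mu=0.$$

So $\{\varphi>0\}$ has positive probability, and $f=g$ a.e. there.

Fix $r$. For $k_j>r$, define $Y_j^r$ like $Y_j$, but using the probability of the pattern $(x_{r+1},\dots,x_{k_j})$ in those positions. The difference $Y_j-Y_j^r$ is nonnegative. Its mean is the conditional entropy of $(x_1,\dots,x_r)$ given that pattern, so

$$\int|Y_j-Y_j^r|\,d\mu\le r\log2.\tag{5.3}$$

Since $|Y_j|\to\infty$ in probability, $A_j$ and $\{Y_j^r\ge0\}$ differ by a set of vanishing mass. Thus $\varphi$ is a weak limit of functions of $(x_{r+1},x_{r+2},\dots)$. Closed subspaces are weakly closed, so $\varphi$ equals its conditional expectation given these coordinates. Let $r\to\infty$. By reverse martingale convergence, $\varphi$ has a tail-measurable version. So (b) implies (a).

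Claim (c). Keep the same $\varphi$, and let $T$ be the shift. By stationarity, $Y_j^1=-\log(N_jm_{k_j-1}\circ T)$. The difference $Y_j\circ T-Y_j^1$ is nonnegative. Its mean is the conditional entropy of one coordinate, hence at most $\log2$. With (5.3), this bounds $Y_j\circ T-Y_j$ in $L_1(\mu)$.

As before, $\mu(A_j\,\triangle\,T^{-1}A_j)\to0$. Composition with $T$ is a linear isometry of $L_2(\mu)$, so $\varphi\circ T=\varphi$ a.e. Thus $\{\varphi>0\}$ is invariant up to a null set, and (c) implies (a). □

Corollary 1.9 follows at once.

*Proof of Corollary 1.10.* Claim (a). We show that the stated condition is equivalent to the existence of a cheap escape, for any $f$. The hypothesis on $\mu$ forces $H^*>0$.

Suppose $f=g$ a.e. on $\{H>t\}$, with $t<H^*$. Increasing $t$ if necessary, assume $0<t<H^*$ and $\mu\{H=t\}=0$. Then $\lceil e^{tk}\rceil m_k$ tends to 0 a.e. on $\{H>t\}$, and to $\infty$ a.e. elsewhere. By Lemma 4.3, $(k,\lceil e^{tk}\rceil)$ is a cheap escape.

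Conversely, take a cheap escape, and pass to a subsequence with $k_j^{-1}\log N_j\to t\in[0,\infty]$. Almost everywhere, $1_{A_j}\to0$ on $\{H<t\}$ and $1_{A_j}\to1$ on $\{H>t\}$. The first fact gives $\mu\{H\ge t\}>0$, so $t<H^*$. The second gives $f=g$ a.e. on $\{H>t\}$.

Claim (b). The function $g$ is a step function, and the second term of (1.5) vanishes. Suppose there are $J<\infty$ atoms and the nonatomic part has mass $\beta>0$. As $k\to\infty$, the total mass of the cells without atoms tends to $\beta$. Their largest mass tends to 0, by compactness of $X$. So for each $N$ there is a $k$ with

$$\mu(A_{k,N})\ge\beta/2,\qquad\Lambda_{k,N}\le J\log(1+N^2)+1.$$

These pairs form a very cheap escape.

If $\mu$ is carried by finitely many atoms, there is no escape. If there are infinitely many atoms, any $J$ of them eventually lie in distinct cells along an escape. Then $\Lambda_{k_j,N_j}\ge J\log N_j$ for large $j$, so no escape is very cheap.

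Claim (c). Here $m_k(x)=1/[(k+1)\binom ky]$, where $y=x_1+\dots+x_k$. So $H=-p\log p-(1-p)\log(1-p)$. By the proof of (a), the stated condition is equivalent to the existence of a cheap escape. It is therefore necessary for all $f$, and sufficient if $f$ is not a step function.

Every cell meets $\{|p-1/2|<\delta\}$ in positive measure. So a step function satisfying the condition equals $g$ a.e., and is exceptional by (b). Finally, replacing any $f$ by $g$ on that set moves it by at most $\sqrt{2\delta}$ in norm. This proves density. □

## 6. Proofs of Theorems 1.11 and 1.12

*Proof of Theorem 1.11.* Assume (a). Members of $\mathcal K_N(\varepsilon)$ have $2^k\ge\varepsilon N/M$, so (2.2) gives $E\,R(\mathcal K_N(\varepsilon))=O(e^{-a\varepsilon N/M})$. Lemmas 2.6(a) and 4.5 prove (b). Clearly (b) implies (c).

Now suppose (a) fails, and take $\mu=\mu^*$. We construct a continuous $f$ that equals $g$ off $U=\{x_1=1\}$, and has enough fine structure on $U$ to push the posterior to high levels.

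There is an infinite set $S$ of positive integers along which $u_k=-\log w_k$ is $o(2^k)$. For $k\in S$, put

$$\delta_k=\max\bigl\{1/k,\ (u_k2^{-k})^{1/2}\bigr\},\qquad N(k)=\lceil\delta_k2^k\rceil.$$

Then $\delta_k\to0$ and $u_k/N(k)\le\delta_k$. Off $U$, $m_k=2^{-k}$, so $N(k)m_k\to0$. On $U$, the strong law shows that $-k^{-1}\log m_k$ converges a.e. to a constant less than $\log2$. Since $N(k)\ge2^k/k$, we get $N(k)m_k\to\infty$ a.e. on $U$. Thus, along $S$,

$$\kappa_k=\int\psi\bigl(N(k)m_k\bigr)\,d\mu+\mu\bigl(U\cap A_{k,N(k)}\bigr)+\frac{u_k+1}{N(k)}\to0.$$

By (4.1), every $f$ that equals $g$ off $U$ satisfies

$$\Lambda_{k,N(k)}+u_k+1\le\kappa_kN(k).\tag{6.1}$$

For $j\ge1$, let $a_j=b/(8\,j!)$ and $\varepsilon_j=a_j^2/16$. Choose $k_0+1<k_1<k_2<\cdots$ in $S$, growing so quickly that, with $N_j=N(k_j)$,

$$\kappa_{k_j}+\frac{\log N_j}{N_j}\le\frac{\varepsilon_j}j,\qquad\mu\bigl(U\cap\{N_jm_{k_j}\le M(\varepsilon_j)\}\bigr)\le\frac{\varepsilon_j}2.\tag{6.2}$$

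Define

$$f(x)=g(x)+1_U(x)\sum_{j\ge1}a_j\bigl(x_{k_j}-\tfrac14\bigr).$$

This function is continuous. It takes values in $[b/4,1-b/4]$, as do its partial sums. By (6.1), $(k_j,N_j)$ is a cheap escape for $f$.

*Levels below $k_j$.* Let $l<k_j$ and $h\in\Theta_l$. Given $U$, the difference $f-h$ is $a_j(x_{k_j}-1/4)$ plus a variable independent of $x_{k_j}$. Hence

$$\int_U(h-f)^2\,d\mu\ge\frac{3a_j^2}{32}=\frac{3\varepsilon_j}2.$$

Since $m_l\ge m_{k_j}$, (6.2) puts $(l,h)$ in $G_{N_j}(\varepsilon_j)$. By Proposition 3.5 and (6.2),

$$P\Bigl\{\sum_{l<k_j}w_lR_{l,N_j}>e^{-\varepsilon_jN_j/16}\Bigr\}\le3N_je^{-\varepsilon_jN_j/32}\to0.$$

*Level $k_j$.* The $j$th partial sum of $f$ belongs to $\Theta_{k_j}$. So $\chi_{k_j}=O\bigl((\sum_{i>j}a_i)^2\bigr)=o(\varepsilon_j)$. Proposition 3.9, (6.1) and (6.2) give

$$E\bigl(\log[w_{k_j}R_{k_j,N_j}]\bigr)^-=o(\varepsilon_jN_j).$$

Thus $w_{k_j}R_{k_j,N_j}\ge e^{-\varepsilon_jN_j/32}$ with probability tending to 1.

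Together, these bounds show that $\tilde\Pi_{N_j}\{k\ge k_j\}\to1$ in probability. By Lemma 4.6, $\pi$ is inconsistent at $f$, and (c) fails. □

*Proof of Theorem 1.12.* Let $\hat f_{k,N}$ be the mean of $\tilde\pi_{k,N}$. By convexity,

$$\|\hat f_N-f\|^2\le\sum_k\tilde\Pi_N\{k\}\int(\hat f_{k,N}-f)^2\,d\mu.\tag{6.3}$$

Fix $\varepsilon\in(0,1)$, let $M=M(\varepsilon)$, and split each integral according to whether $Nm_k>M$. By Jensen's inequality, the parts over $\{Nm_k>M\}$ contribute at most $\varepsilon+\tilde\Pi_N(G_N(\varepsilon))$ in total. This tends to $\varepsilon$ almost surely, by Lemma 4.5. For $k<k_0$ and large $N$, there is no other part.

By (4.1) and (4.2), choose $\delta>0$ so that $\Lambda_{k,N}\le\delta N$ implies

$$\mu\{\varepsilon\le Nm_k\le M\}\le\varepsilon,\qquad\int_{A_{k,N}}(f-g)^2\,d\mu\le\varepsilon.$$

The levels $k\ge k_0$ with $\Lambda_{k,N}>\delta N$ have posterior mass tending to 0 almost surely, by Proposition 3.8 and Lemma 2.6(a).

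Take any other level $k\ge k_0$. The occupied cells in $\{Nm_k<\varepsilon\}$ have total mass at most $\varepsilon$. On the empty ones, $\hat f_{k,N}=g$. Hence the integral over $\{Nm_k\le M\}$ is at most $3\varepsilon$. So the upper limit of (6.3) is at most $4\varepsilon$, almost surely. □

**Remark.** Theorem 1.12 does not extend to all $\mu$-designs. Take the balanced design with $N=2^n$, $\gamma_s\equiv1$, $f\equiv1/2$ and $w_k=(1-r)r^k$, where $2^{-1/2}<r<1$. Diaconis and Freedman (1993, Section 5) show that the posterior mass of the levels $k<n$ tends to 0 almost surely. All other levels have $R_{k,N}=1$, so the mass of level $n$ tends to $1-r$. On each cell of level $n$, $\hat f_{n,N}-1/2=\pm1/6$, and no higher level deviates in the opposite direction. Thus $\liminf\|\hat f_N-f\|\ge(1-r)/6$ almost surely.
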